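# Gauss-Newton for over-parameterized models beyond near-optimal initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gauss-Newton flow for one-hidden layer networks in the mean-field scaling. Arbel, Menegaux and Wolinski proved that it converges linearly if the initial residual is small compared with the least eigenvalue of the initial Gram matrix. We show that, for the usual smooth activations, the flow can blow up only when the outputs reach a fixed closed cone of measure zero. This cone is the same at every width, finite or infinite. For almost every label vector, this gives a convergence threshold that is independent of the initial weights, the width, the preconditioner and the damping. It also gives convergence from centered Gaussian weights of any variance when the damping is small. For sigmoidal activations we remove the threshold altogether: at infinite width, a generic hidden layer yields convergence for all labels, all linear layers and all dampings. Explicit blow-up examples show that restrictions of this kind are needed.

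## 1 Introduction

Gauss-Newton (GN) methods move the parameters along the solution of a linearized least-squares problem. In continuous time, the loss then decays at a rate unrelated to the conditioning of the neural tangent kernel (NTK). However, the GN vector field is singular wherever the NTK is, so a trajectory may cease to exist in finite time. Proving global convergence amounts to excluding this *blow-up*.

In the kernel regime the NTK barely changes, and blow-up is excluded by a perturbation argument. In the mean-field regime the NTK evolves. There, the main theorem of Arbel, Menegaux and Wolinski [1, Proposition 3] excludes blow-up when the initial outputs $F(w_0)$ satisfy

$$|\nabla\mathcal L(F(w_0))|<\frac{\mu\mu_H\mu_{GN}}{8LN}\,\min(R,C_R^{-1})\,\min(\sigma_0,\sigma_0^2).\tag{1}$$

Here $\sigma_0^2$ is the least eigenvalue of the initial Gram matrix, $C_R$ bounds the derivative of the Jacobian on a ball of radius $R$, and $\mu_{GN}$ is their convergence rate. The other constants are recalled in Section 3.

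Condition (1) asks that the linear layer already fit the data almost exactly. For activations vanishing at zero, $\sigma_0$ tends to zero with the initial variance. The condition is therefore most restrictive in the regime where [1] observe feature learning.

**Contributions.** We work with the same family of flows as [1].

1. *A threshold that does not depend on the network.* For activations such as SiLU, GELU, softplus and tanh, we construct a closed null cone $\Sigma\subset\mathbb R^N$ determined by the activation and the inputs alone. Our main result, Proposition 2, shows that blow-up can occur only on $\Sigma$. It replaces (1) by
$$|\nabla\mathcal L(F(w_0))|<\mu\operatorname{dist}(y,\Sigma),\tag{2}$$
where $y$ is the label vector. Proposition 3 deduces convergence from standard random initializations, with no fitting of the linear layer.

2. *No threshold for sigmoidal activations.* For generic or heavy-tailed hidden weights, the infinite-width flow converges for every label vector and every linear layer. There is a version at polynomial width, which also covers the discrete algorithm (Propositions 4 and 5).

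3. *Converse results.* Proposition 6 constructs trajectories that blow up. For tanh and isotropic hidden weights, it shows that our tail condition is necessary as well as sufficient.

## 2 Related work

**Convergence of Gauss-Newton methods.** Global rates near initialization were obtained in [3, 20]. Cayci [5] treats constant and adaptive damping, in continuous and discrete time, when the output scaling is large enough to keep the weights near their initial values. T. Chen [6] proves exponential convergence of the undamped flow, assuming that the Jacobian keeps full rank along the orbit. The closest work is [1], from which we take the setting and the reduction of convergence to the absence of blow-up.

**Mean-field gradient flows.** Chizat and Bach [8], and more recently Petit, Poon and Peyré [14], prove global optimality under the assumption that the flow converges. Chen, Vanden-Eijnden and Bruna [7] obtain linear rates for linearly independent inputs by tracking a fraction of the neurons. The idea of keeping one part of a network nearly fixed while the rest learns appears in [11], through the learning rates, and in [4], through the scaling of the nodes. Section 4.3 uses this idea, with saturation holding the neurons in place.

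**Critical values at infinity.** The use of Sard's theorem for Newton flows goes back to Smale [16]. Rabier [15] showed how to lift paths that avoid the generalized critical values of a map. Kurdyka, Orro and Simon [13] proved that these values form a null set for semialgebraic maps, and D'Acunto [9] treated definable functions. Kranz et al. [12] deduce a loss threshold for gradient flow on each fixed finite architecture, although the weights may diverge.

These Sard-type results concern one finite-dimensional map at a time, whereas our estimate is uniform over all widths. Its proof uses a Carathéodory reduction, familiar from convex neural networks [2], and a bound on the variation of definable functions, familiar from quantitative Sard theory [19]. The additional difficulty is that groups of neurons may have vanishing mass.

## 3 Setup and preliminaries

### 3.1 Regression with one-hidden layer networks

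Fix inputs $x_1,\dots,x_N\in\mathbb R^d$ and labels $y\in\mathbb R^N$. The loss $\mathcal L:\mathbb R^N\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex, with minimum $\mathcal L(y)=0$. We write $|\cdot|$ for Euclidean and operator norms. Throughout, the activation $\gamma$ is $C^2$ with bounded derivative, and $\phi(u)=(\gamma(u^\top x_n))_{n\le N}$.

Neurons are indexed by a probability space $(\Omega,\pi)$, with expectation $\mathbb E$. The parameters and outputs are

$$w=(v,u)\in\mathcal W=L^2(\pi;\mathbb R\times\mathbb R^d),\qquad F(w)=\mathbb E[v\,\phi(u)],$$

and $\|\cdot\|$ is the $L^2(\pi)$ norm. Width $M$ corresponds to the uniform measure on $M$ points, and the mean-field limit to an atomless $\pi$. "At every width" means for every $(\Omega,\pi)$.

Let $B(\theta)$ be the Jacobian of the single-neuron map $\theta=(v,u)\mapsto v\phi(u)$. The Jacobian of $F$ is $J_w\delta=\mathbb E[B(w)\delta]$, and the NTK matrix is

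$$A_w=J_wJ_w^\top=\mathbb E[\phi(u)\phi(u)^\top]+\mathbb E[v^2\,\partial\phi(u)\partial\phi(u)^\top].\tag{3}$$

The first term is the Gram matrix. We denote the least eigenvalue of $A_w$ by $\sigma^2(w)$.

### 3.2 Generalized Gauss-Newton dynamics

We fix a damping strength $\alpha\ge0$ and always assume the following.

**(A)** The symmetric $N\times N$ matrix $H_w$ is continuous in $w$, with spectrum in $[\mu_H,L_H]\subset(0,\infty)$.

The vector field of [1] is $-(J_w^\top H_wJ_w+\alpha\sigma^2(w)I)^{-1}J_w^\top\nabla\mathcal L(F(w))$, with a pseudo-inverse if $\alpha=0$. It does not change when the inner product of $\mathcal W$ is multiplied by a constant. On $\{\sigma>0\}$ the dynamics can be written as

$$\dot w_t=J_{w_t}^\top\lambda(w_t),\qquad \lambda(w)=-\big(H_wA_w+\alpha\sigma^2(w)I\big)^{-1}\nabla\mathcal L(F(w)).\tag{4}$$

A *solution* is a continuous curve $w:[0,T)\to\{\sigma>0\}$ along which almost every neuron solves $\dot\theta_t=B(\theta_t)^\top\lambda(w_t)$. A maximal solution *blows up* if $T<\infty$. Our results hold for every maximal solution, so uniqueness is not needed. We set

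$$\bar L=L_H+\alpha,\qquad \mathcal L_t=\mathcal L(F(w_t)),\qquad \beta=\frac{\bar L}{\mu_H}\sqrt{\frac{2\mathcal L_0}{\mu}}.$$

## 4 Convergence analysis

### 4.1 Global convergence under a non-degenerate kernel

The first statement refines [1, Proposition 1]. It is proved in Appendix A.1.

**Proposition 1.** *If $\sigma(w_0)>0$, a maximal solution exists. Along any such solution, $F(w_t)$ has a limit $z_T$ as $t\to T$, and*

$$\mathcal L_t\le\mathcal L_0\,e^{-2\mu t/\bar L},\tag{5}$$

$$\int_0^T\sigma(w_t)\,\|\dot w_t\|\,dt\le\beta,\qquad\int_0^T\sigma^2(w_t)\,|\lambda(w_t)|\,dt\le\beta.\tag{6}$$

*If $\inf_{t<T}\sigma(w_t)>0$, then $T=\infty$ and $w_t$ tends in $\mathcal W$ to some $w_\infty$ with $F(w_\infty)=y$.*

In the last case we say that the solution *converges*. We say that *GN converges from $w_0$* if $\sigma(w_0)>0$ and every maximal solution converges. The rate $2\mu/\bar L$ is at least the rate $\mu_{GN}=2\mu/(L_H(1+\alpha/\mu_H))$ of [1].

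The first inequality in (6) is used in Section 4.2, and the second in Section 4.3.

### 4.2 Absence of blow-up away from a null cone

**(B)** The activation is definable in an o-minimal expansion of the real exponential field, and $\sup_s|\gamma(s)-s\gamma'(s)|<\infty$.

This holds for SiLU, GELU, softplus, tanh, erf and the logistic function. Definability follows from [18], and the bound is a direct computation. Put $\omega(R)=R\log R\,\log\log R$ for $R\ge3$.

**Proposition 2 (main result).** *Under (B), there is a closed, Lebesgue-null cone $\Sigma\subset\mathbb R^N$, depending only on $\gamma$ and the inputs, such that the following hold at every width and for all $\mathcal L$, $H$ and $\alpha$.*

1. *For each compact $\mathcal C\subset\mathbb R^N\setminus\Sigma$ there is $R_0\ge3$, independent of the width, such that*
$$F(w)\in\mathcal C\quad\Longrightarrow\quad\sigma(w)\ge\frac1{\omega(\max(R_0,\|w\|))}.\tag{7}$$
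2. *Every maximal solution with $z_T\notin\Sigma$ converges.*
3. *GN converges from every $w_0$ with $\mathcal L_0<\min_\Sigma\mathcal L$, and in particular whenever (2) holds.*

The proof is in Appendices A.2 and A.3. Estimate (7) says that the NTK can degenerate away from $\Sigma$ only if the weights escape to infinity. Since $1/\omega$ is not integrable, (6) forbids such an escape.

**Remark 1.** The threshold (2) is positive on an open set of labels of full measure. Unlike (1), it involves neither $\sigma_0$ nor $C_R$, and it grows linearly when the labels are rescaled. The initial Gram matrix may even be singular. On the other hand, the threshold is not explicit, and it vanishes on $\Sigma$. By (7), $\Sigma$ contains the noiseless labels of any teacher network with fewer than $N$ parameters. Section 4.3 covers such labels for sigmoidal activations.

Because $\Sigma$ is a cone, it misses the whole open ray through any $y\notin\Sigma$. This allows us to start far from the labels, as shown in Appendix A.4.

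**Proposition 3.** *Assume (B), $H=I$, $\mathcal L(z)=\frac12|z-y|^2$, $y\notin\Sigma$ and*
$$\frac{\alpha}{1+\alpha}<\frac{\operatorname{dist}(y,\Sigma)}{|y|}.$$
*Let $\rho$ be a law on $\mathbb R\times\mathbb R^d$ with finite second moment, $\int v\phi(u)\,d\rho=0$ and $\int\phi(u)\phi(u)^\top d\rho\succ0$. Then GN converges from any $w_0$ with law $\rho$. If the neurons are the first $M$ terms of an i.i.d. sequence with law $\rho$, then almost surely GN converges for all large $M$.*

The last condition on $\rho$ is the over-parameterization assumption of [1]. Under it, the result covers Gaussian hidden weights of any variance, with linear weights that are zero or independent and centered. The admissible damping depends on neither the variance nor the size of the labels.

### 4.3 Absence of blow-up for an arbitrary linear layer

Suppose now that $\gamma$ is bounded, and let $K\ge1$ bound $|\gamma|$ and all $|x_n|$. For $D\ge0$ define

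$$\Delta(u)=\min_n|u^\top x_n|,\qquad\eta_D=\sup_{|s|\ge D}|\gamma'(s)|,$$

$$g_D=\lambda_{\min}\Big(\mathbb E\big[\phi(u_0)\phi(u_0)^\top\mathbf 1\{\Delta(u_0)>D+1\}\big]\Big).$$

Thus $g_D$ measures the diversity of the neurons that are saturated on every input. The next two results are proved in Appendices A.5 and A.6.

**Proposition 4.** *Suppose that, for some $D\ge0$ and some $\Gamma\ge1+\|v_0\|+\beta$,*

$$g_D>8K^3\,\Gamma\sqrt{N\eta_D}.\tag{8}$$

*Then GN converges from $w_0$, and $\sigma^2(w_t)\ge g_D/4$ for all $t$.*

*Suppose in addition that $|\gamma'|,|\gamma''|\le K$ and that $v_0$ is bounded. Let*

$$C_1=\sqrt NK^3\Big(1+\|v_0\|_\infty+\frac{8K\sqrt N(1+\beta)}{g_D}\Big),\qquad 0<h\le\frac{\mu_H^2}{4\bar L}\min\Big(\frac1L,\frac{g_D}{2C_1\sqrt{2L\mathcal L_0}}\Big).$$

*Then the iterates $w_{j+1}=w_j+hJ_{w_j}^\top\lambda(w_j)$ are well defined, and $\mathcal L(F(w_j))\le(1-h\mu/\bar L)^j\mathcal L_0$.*

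Under the next assumption, $g_D/\sqrt{\eta_D}$ is often unbounded. Condition (8) then places no restriction on $v_0$ or on the residual.

**(C)** The activation has distinct limits $\gamma_\pm$ at $\pm\infty$, and $\eta_D$ decays at least exponentially. The inputs are nonzero and pairwise non-parallel.

Call a hidden layer $u_0$ *safe* if GN converges from $(v_0,u_0)$ for every $v_0\in L^2(\pi)$ and all $y$, $\mathcal L$, $H$ and $\alpha$.

**Proposition 5.** *Assume (C).*

1. *If $u_0$ has a rotation-invariant law and $\mathbb E\,e^{a|u_0|}=\infty$ for all $a>0$, then $u_0$ is safe.*
2. *If $\pi$ is atomless, the safe hidden layers contain a dense $G_\delta$ subset of $L^2(\pi;\mathbb R^d)$. For fixed $\mathcal L,H,\alpha$, GN converges from every point of an open dense subset of $\mathcal W$.*
3. *If $\gamma=\operatorname{erf}$, there is $\tau_*<\infty$, depending only on the inputs, such that $u_0\sim\mathcal N(0,\tau^2I)$ is safe for all $\tau>\tau_*$.*
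4. *Let $\gamma=\tanh$ and $|x_n|=1$, and let $\kappa>0$ be the least eigenvalue of $(\frac2\pi\arcsin x_n^\top x_{n'})_{n,n'}$. Draw $M$ hidden weights as independent copies of $\tau U$, where $0<\tau\le1$, $U$ is rotation-invariant, and $\mathbb P(|U|\ge r)\ge c_0r^{-p}$ for $r\ge1$. There is $C=C(c_0,p)$ such that, for $\Gamma\ge1$, $\zeta\in(0,1)$ and*
$$M\ge C\,\frac N\kappa\Big(\frac{N^2\sqrt d}{\kappa\tau}\log\frac{2Nd\,\Gamma}{\kappa\tau}\Big)^{p}\log\frac N\zeta,$$
*condition (8) holds for some $D$ with probability at least $1-\zeta$.*

Parts 1 and 4 apply to Student distributions with any number $p>2$ of degrees of freedom and arbitrarily small scale. In part 4, the required width is polylogarithmic in the initial residual. The proof gives an inverse-polynomial lower bound on $g_D$. Proposition 4 therefore allows an inverse-polynomial step size that does not depend on $M$.

**Remark 2.** Only a small fraction of the neurons is held in place, and the hidden layer may move arbitrarily far. For example, if $N=1$, $\gamma=\tanh$ and $v_0=0$, a convergent solution satisfies
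$$|\sinh(u_\infty^\top x_1)|\ge|x_1|\,|y|\,|\tanh(u_0^\top x_1)|$$
for almost every neuron (Appendix A.7). By Fatou's lemma, $\|u_\infty-u_0\|\to\infty$ as $|y|\to\infty$.

### 4.4 Examples of blow-up

**Proposition 6.** *Let $N=1$ with input $x$, and assume $\gamma(0)=0$ and $\gamma'>0$. Put $W(s)=\operatorname{sign}(s)\big(2\int_0^s\gamma/\gamma'\big)^{1/2}$. Suppose that $u_0^\top x$ is not almost surely zero and that $v_0=-W(u_0^\top x)/|x|$ belongs to $L^2(\pi)$. Then the initial Gram matrix is invertible, yet for every $y>0$ every maximal solution blows up.*

The proof is in Appendix A.7. The proposition has three consequences.

- *The tail condition is sharp.* For tanh we have $W=\sinh$. If $u_0\neq0$ and $\mathbb E\,e^{a|u_0|}<\infty$ for some $a>0$, the proposition applies to a suitable input with $|x|\le a/2$. So a rotation-invariant $u_0$ is safe for all inputs as in (C) **if and only if** it has no finite exponential moment.
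- *The threshold in Proposition 2 cannot be raised in general.* For $N=1$ we have $\Sigma=\{0\}$. Taking tanh and a bounded $u_0$ tending to zero gives blow-up with $\mathcal L_0$ arbitrarily close to $\min_\Sigma\mathcal L$.
- *Saturation cannot simply be dropped.* The activation $s+\tanh s$ satisfies (B) and has $W(s)=O(|s|)$. For $N=1$, it has no safe hidden layer.

## 5 Conclusion

For the usual smooth activations, blow-up of the Gauss-Newton flow is confined to a null cone of outputs that does not depend on the width. This yields a convergence threshold independent of the initial weights, and convergence from standard initializations under small damping. For sigmoidal activations, generic hidden weights make any threshold unnecessary.

We assume more about the activation than [1], and ReLU is not covered. We do not know whether Proposition 3 holds for arbitrary damping. We also have no useful lower bound on $\operatorname{dist}(y,\Sigma)$ as $N$ grows.

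## A Proofs

### A.1 Existence and a priori bounds: proof of Proposition 1

**Controlled neurons.** The map $B$ is $C^1$ and satisfies $|B(\theta)|\le c(1+|\theta|)$ for some $c$. For an integrable control $\lambda_t\in\mathbb R^N$, put $\Lambda_t=\int_0^t|\lambda_s|\,ds$. The equation $\dot\theta_t=B(\theta_t)^\top\lambda_t$ has a unique solution, and Grönwall's lemma gives

$$|\theta_t-\theta_0|\le(1+|\theta_0|)(e^{c\Lambda_t}-1).\tag{9}$$

Applying this flow to each neuron of $w_0$ defines a continuous curve $w_t^\lambda$ in $\mathcal W$. If the control is continuous, dominated convergence shows that this curve is $C^1$ and that $\frac d{dt}F(w^\lambda_t)=A_{w^\lambda_t}\lambda_t$. The maps $F$ and $A$ are continuous on $\mathcal W$, since their integrands are continuous with at most quadratic growth.

**Local existence.** Choose a ball around $w_0$ on which $\sigma>0$ and $|\lambda(w)|\le r$ for some $r$. By (9), there is $t_0>0$ such that every control bounded by $r$ keeps $w_t^\lambda$ in this ball on $[0,t_0]$. These controls form a convex, compact, metrizable subset of $L^2([0,t_0];\mathbb R^N)$ in the weak topology.

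If $\lambda^j\rightharpoonup\lambda$, the trajectories of each neuron converge uniformly, by the Arzelà–Ascoli theorem and uniqueness for the controlled equation. Dominated convergence then gives $w_t^{\lambda^j}\to w_t^\lambda$ for each $t$. So the map sending a control to $t\mapsto\lambda(w_t^\lambda)$ is continuous. By the Schauder–Tychonoff theorem it has a fixed point, which yields a solution. Zorn's lemma extends it to a maximal one.

**Estimates.** Write $b=\nabla\mathcal L(F(w))$ and $\varepsilon=\alpha\sigma^2$. Then $\lambda=-(A+\varepsilon H^{-1})^{-1}H^{-1}b$, so $\|J^\top\lambda\|^2=\lambda^\top A\lambda\le-\lambda^\top H^{-1}b$. It follows that

$$|\lambda|\le\frac{|b|}{\mu_H\sigma^2},\qquad\|J^\top\lambda\|\le\frac{|b|}{\mu_H\sigma},\qquad A\lambda=-Pb,\tag{10}$$

where $P=(H+\varepsilon A^{-1})^{-1}$ satisfies $\bar L^{-1}I\preceq P\preceq\mu_H^{-1}I$.

Hence $\dot{\mathcal L}_t\le-|b_t|^2/\bar L$. Strong convexity gives $|b_t|^2\ge2\mu\mathcal L_t$, and (5) follows. The same two inequalities show that $\beta_t=\frac{\bar L}{\mu_H}\sqrt{2\mathcal L_t/\mu}$ satisfies $\dot\beta_t\le-|b_t|/\mu_H$ while $\mathcal L_t>0$. Therefore $\int_0^T|b_t|\,dt\le\mu_H\beta$. With (10), this proves (6) and the existence of $z_T$.

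If $\inf\sigma(w_t)>0$, the curve has finite length by (6). It then has a limit at which $\sigma>0$. Local existence and maximality force $T=\infty$, and (5) shows that the limit interpolates the labels. ∎

### A.2 A Sard theorem that is uniform in the width

We use the following standard facts about o-minimal structures [10, Chapters 3, 4, 6 and 7].

- **(O1)** The boundary of a definable subset of $\mathbb R^n$ has dimension less than $n$. A nonempty definable set $S$ satisfies $\dim(\overline S\setminus S)<\dim S$. A definable set with empty interior is Lebesgue-null.
- **(O2)** A definable family of nonempty sets admits a definable selection.
- **(O3)** A definable function on an open set is $C^1$ on an open subset of full measure.
- **(O4)** In a definable family of functions of one variable, each member is continuous and monotone on the intervals left after removing finitely many points. The number of points is bounded uniformly over the family.

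Let $Z(R,\epsilon)$ be the set of outputs $F(w)$ of all networks, of all widths, with $\|w\|\le R$ and $\sigma(w)\le\epsilon$.

**Lemma 1.** *Assume (B) and let $m=N^2+N+2$. Every point of $Z(R,\epsilon)$ is realized by such a network with $m$ neurons of positive, possibly unequal, masses. In particular, the family $Z(R,\epsilon)$ is definable.*

*Proof.* The triple $(F(w),A_w,\|w\|^2)$ is the mean of the integrable random vector
$$(v\phi(u),\,B(w)B(w)^\top,\,|w|^2)\in\mathbb R^{m-1}.$$
The mean of an integrable finite-dimensional random vector lies in the convex hull of its range. By Carathéodory's theorem, it is a convex combination of at most $m$ values. Splitting atoms if necessary gives exactly $m$ positive masses. Membership in $Z(R,\epsilon)$ is then a first-order condition involving $\gamma$ and $\gamma'$. ∎

Call a positive definable function $\varpi$ on $(3,\infty)$ a *gauge* if $\varpi(R)/(R\log R)\to\infty$. Let $\Sigma_\varpi$ be the set of limits of sequences $z_j\in Z(R_j,1/\varpi(R_j))$ with $R_j\to\infty$.

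**Lemma 2.** *Assume (B). For every gauge $\varpi$, the set $\Sigma_\varpi$ is closed, definable and Lebesgue-null.*

*Proof.* Consider the definable set

$$\mathcal Z=\{(z,t):\ 0<t<1/3,\ z\in Z(1/t,\,1/\varpi(1/t))\}.$$

We have $\Sigma_\varpi\times\{0\}=\overline{\mathcal Z}\cap\{t=0\}$, so $\Sigma_\varpi$ is closed and definable. By (O1), it suffices to show that its interior is empty. Suppose that it is not.

*Step 1: a cube of almost critical values.* Let $\mathcal B=\partial\mathcal Z\cap\{t>0\}$, which has dimension at most $N$. The set $\overline{\mathcal B}\cap\{t=0\}$ lies in $\overline{\mathcal B}\setminus\mathcal B$, so it has dimension less than $N$. We can therefore choose $z_0\in\Sigma_\varpi$ with $(z_0,0)\notin\overline{\mathcal B}$.

For a small open cube $Q\ni z_0$ and a small $t_1>0$, the connected set $Q\times(0,t_1)$ meets $\mathcal Z$ and misses its boundary. It is therefore contained in $\mathcal Z$.

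By Lemma 1 and (O2), there are definable functions $q_i>0$ and $\theta_i=(v_i,u_i)$ of $(z,R)\in Q\times(1/t_1,\infty)$, for $i\le m$, such that

$$\sum_iq_i^2=1,\qquad\sum_iq_i^2|\theta_i|^2\le R^2,\qquad\sum_iq_i^2v_i\phi(u_i)=z,\tag{11}$$

and such that the network with masses $q_i^2$ has $\sigma\le1/\varpi(R)$.

*Step 2: a point where the selection varies slowly.* Consider the coordinates of $q_i\theta_i/R$, together with the functions

$$\min(1,R^2q_i),\qquad\max\Big(-1,\frac{\log q_i}{3\log R}\Big).$$

These are finitely many definable functions with values in $[-1,1]$. Let $f$ be one of them. By (O4), the integral of $|\partial_{z_n}f|$ along any segment of $Q$ parallel to the $n$-th axis is bounded, uniformly in the segment and in $R$. By Fubini's theorem, $\int_Q|\nabla_zf(z,R)|\,dz$ is bounded uniformly in $R$.

Sum over $f$ and use (O3). For each $R$ we obtain a point $z_R\in Q$ near which all these functions, and all $q_i$ and $\theta_i$, are $C^1$ in $z$, and at which every $|\nabla_zf|$ is at most $C$. Here and below, $C$ denotes constants independent of $R$.

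Let a prime denote the derivative at $z_R$ in a unit direction. Then

$$|(q_i\theta_i)'|\le CR,\qquad|q_i'|\le\begin{cases}Cq_i\log R&\text{if }q_i\ge R^{-2},\\ CR^{-2}&\text{if }q_i<R^{-2}.\end{cases}\tag{12}$$

In each case, the corresponding truncation is inactive near $z_R$.

*Step 3: contradiction.* Let $\xi$ be a unit eigenvector for the least eigenvalue $\sigma^2$ of the NTK matrix at $z_R$. Put $\psi(\theta)=v\,\xi^\top\phi(u)$. Since $\nabla\psi=B^\top\xi$, we have $\sum_iq_i^2|\nabla\psi(\theta_i)|^2=\sigma^2$ at $z_R$.

By (11), $\xi^\top z=\sum_iq_i^2\psi(\theta_i)$ on $Q$. Differentiating at $z_R$ in the direction $\xi$, with $\xi$ held fixed, gives

$$1=\sum_iq_i\nabla\psi(\theta_i)^\top(q_i\theta_i)'+\sum_iq_iq_i'\,\big(2\psi(\theta_i)-\theta_i^\top\nabla\psi(\theta_i)\big).\tag{13}$$

The first sum is at most $CR\sigma$ by (12). For the second sum, linearity of $\psi$ in $v$ gives

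$$2\psi-\theta^\top\nabla\psi=v\,\partial_v\psi-u^\top\nabla_u\psi=v\sum_n\xi_n\big(\gamma(s_n)-s_n\gamma'(s_n)\big),\qquad s_n=u^\top x_n.$$

The middle expression is bounded in absolute value by $|\theta||\nabla\psi|$. By (B), the last one is bounded by $C|v|$.

- If $q_i\ge R^{-2}$, the first bound shows that the $i$-th term is at most $C\log R\cdot q_i|\theta_i|\cdot q_i|\nabla\psi(\theta_i)|\le C\sigma R\log R$.
- If $q_i<R^{-2}$, the second bound shows that it is at most $CR^{-2}q_i|v_i|\le C/R$.

Thus (13) yields $1\le C\big(R\log R/\varpi(R)+1/R\big)$, which is false for large $R$. ∎

### A.3 Absence of blow-up away from a null cone: proof of Proposition 2

**The cone.** Both $\omega$ and $\tilde\omega(R)=R\log R\sqrt{\log\log R}$ are gauges. Let $a>0$ and $\bar a=\max(1,a)$. Replacing $(v,u)$ by $(av,u)$ multiplies $F$ by $a$. It multiplies $\|w\|$ by at most $\bar a$, and by (3) the same holds for $\sigma$. For large $R$ we get

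$$a\,Z(R,1/\omega(R))\subset Z(\bar aR,\bar a/\omega(R))\subset Z(\bar aR,1/\tilde\omega(\bar aR)).$$

Hence $a\Sigma_\omega\subset\Sigma_{\tilde\omega}$. Define $\Sigma$ as the closure of $\{0\}\cup\bigcup_{a>0}a\Sigma_\omega$. It is a closed cone contained in $\{0\}\cup\Sigma_{\tilde\omega}$, so it is null by Lemma 2.

**Part 1.** The compact set $\mathcal C$ misses $Z(R,1/\omega(R))$ for all $R$ at least some $R_0>3$, since otherwise it would meet $\Sigma_\omega$. Taking $R=\max(R_0,\|w\|)$ gives (7).

**Part 2.** Let $\mathcal C$ be a closed ball centered at $z_T$ and disjoint from $\Sigma$. Choose $t_1<T$ such that $F(w_t)\in\mathcal C$ on $[t_1,T)$. Put $R_1=\max(R_0,\|w_{t_1}\|)$ and $\ell_t=\int_{t_1}^t\|\dot w_s\|\,ds$. Since $\omega$ is increasing, (7) gives $\sigma(w_t)\ge1/\omega(R_1+\ell_t)$. By (6),

$$\beta\ge\int_{R_1}^{R_1+\ell_t}\frac{dR}{\omega(R)}=\log\log\log(R_1+\ell_t)-\log\log\log R_1.$$

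So $\ell_t$ is bounded, and $\sigma(w_t)$ is bounded away from zero on $[t_1,T)$. The same holds on $[0,t_1]$ by continuity. Proposition 1 applies.

**Part 3.** If $\mathcal L_0<\min_\Sigma\mathcal L$, then $F(w_0)\notin\Sigma$, so $\sigma(w_0)>0$ by part 1. Since $\mathcal L(z_T)\le\mathcal L_0$, we also have $z_T\notin\Sigma$, and part 2 applies. Finally, (2) and strong convexity imply

$$\mathcal L_0\le\frac{|\nabla\mathcal L(F(w_0))|^2}{2\mu}<\frac\mu2\operatorname{dist}(y,\Sigma)^2\le\min_\Sigma\mathcal L.\qquad∎$$

### A.4 Centered initializations: proof of Proposition 3

Put $a=\alpha/(1+\alpha)$ and $r_t=y-F(w_t)$. By (10), $\dot r_t=-P_tr_t$ with $(1-a)I\preceq P_t\preceq I$. Hence $|r_t|\le e^{-(1-a)t}|r_0|$, and

$$|r_t-e^{-t}r_0|\le a\int_0^te^{-(t-s)}|r_s|\,ds\le e^{-t}(e^{at}-1)|r_0|\le a(1-e^{-t})|r_0|.$$

Letting $t\to T\in(0,\infty]$, we obtain

$$\Big|\frac{z_T}{1-e^{-T}}-y\Big|\le a\,|y-F(w_0)|+\frac{|F(w_0)|}{e^T-1}.\tag{14}$$

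If the right side is less than $\operatorname{dist}(y,\Sigma)$, then $z_T\notin\Sigma$, because $\Sigma$ is a cone. When $w_0$ has law $\rho$, we have $F(w_0)=0$ and $\sigma(w_0)>0$, so Proposition 2 gives the first claim.

At width $M$, the strong law of large numbers gives $F(w_0)\to0$. By (14), it remains to bound $T$ below independently of $M$. Let $\sigma_*^2>0$ be the least eigenvalue of $\int BB^\top d\rho$, and set

$$\chi_s(\theta)=\sup\big\{|B(\theta')-B(\theta)|:\ |\theta'-\theta|\le(1+|\theta|)(e^{cs}-1)\big\}.$$

By dominated convergence, we can fix $s>0$ with $\int\chi_s^2\,d\rho<\sigma_*^2/16$. Almost surely, for all large $M$,

$$\sigma(w_0)>3\sigma_*/4,\qquad\|\chi_s(w_0)\|<\sigma_*/4,\qquad|r_0|\le2|y|.$$

As long as $\Lambda_t\le s$, (9) and the triangle inequality in $L^2(\pi)$ give $\sigma(w_t)\ge\sigma_*/2$. By (10), $|\lambda(w_t)|\le8|y|/\sigma_*^2$ at these times. If $T\le s\sigma_*^2/(16|y|)$, both bounds would hold on all of $[0,T)$, contradicting Proposition 1. So $T>s\sigma_*^2/(16|y|)$. ∎

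### A.5 Saturated neurons: proof of Proposition 4

Write $g=g_D$, $\eta=\eta_D$, $k=K\sqrt N$ and $\Lambda^*=8(1+\beta)/g$. We have $|\phi|\le k$, and taking traces gives $g\le K^2$. For the iterates, put $\Lambda_j=h\sum_{i<j}|\lambda(w_i)|$.

**Lemma 3.** *Under (8), $\Lambda_t\le\Lambda^*$ implies $\sigma^2(w_t)\ge g/4$, in continuous and in discrete time.*

*Proof.* Let $V=k\|v_0\|\sqrt{2/g}$ and $E=\{\Delta(u_0)>D+1,\ |v_0|\le V\}$. By Markov's inequality, $\pi(|v_0|>V)\le g/(2k^2)$, and this is trivial if $v_0=0$. Therefore

$$\mathbb E[\phi(u_0)\phi(u_0)^\top\mathbf 1_E]\succeq(g/2)I.$$

Consider a neuron in $E$. Since $|\dot v|\le k|\lambda|$, we have

$$|v_t|\le V_t:=V+k\Lambda_t\le8kK\Gamma/g.$$

While $\Delta(u_t)\ge D$, we also have $|\dot u_t|\le|v_t|\,\eta k|\lambda|\le\eta V_t\dot V_t$, so that $|u_t-u_0|\le\eta V_t^2/2$. The same bound holds in discrete time, because $V_j(V_{j+1}-V_j)\le(V_{j+1}^2-V_j^2)/2$. By (8),

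$$|(u_t-u_0)^\top x_n|\le32\,\eta NK^5\Gamma^2/g^2\le1/2.$$

By continuity, or by induction in discrete time, $\Delta(u_t)\ge D$ persists as long as $\Lambda_t\le\Lambda^*$.

Using (8) again and $g\le K^2$, we get on $E$

$$|\phi(u_t)-\phi(u_0)|\le\frac{\sqrt N\eta}2\le\frac{g^2}{128K^6}\le\frac{\sqrt g}{128}.$$

Thus every unit vector $\xi$ satisfies $\|\xi^\top\phi(u_t)\mathbf 1_E\|\ge\sqrt{g/2}-\sqrt g/128\ge\sqrt g/2$. The claim follows from (3). ∎

**Continuous time.** As long as $\Lambda_t\le\Lambda^*$, Lemma 3 and (6) give $\Lambda_t\le4\beta/g<\Lambda^*$. So $\Lambda_t$ never reaches $\Lambda^*$, and Proposition 1 applies.

**Discrete time.** Define $\mathcal L_j$, $b_j$, $P_j$ and $\beta_j$ as in Appendix A.1, evaluated at $w_j$. We show by induction that $\mathcal L_j\le\mathcal L_0$ and $\Lambda_j\le8(\beta-\beta_j)/g$. Both hold at $j=0$.

Assume that they hold at step $j$. Lemma 3 gives $\sigma^2(w_j)\ge g/4$, so $w_{j+1}$ is defined. By (10),

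$$\Lambda_{j+1}-\Lambda_j\le\frac{4h|b_j|}{g\mu_H}.\tag{15}$$

Since $|b_j|\le\sqrt{2L\mathcal L_j}$, $h\le\bar L/(4L)$ and $\mu\le L$, we have $h|b_j|/\mu_H\le\beta_j$. Hence $\Lambda_{j+1}\le\Lambda^*$, and both $|v_j|$ and $|v_{j+1}|$ are at most $\bar V=\|v_0\|_\infty+k\Lambda^*$.

On $\{|v|\le\bar V\}$, the Hessian of $v\gamma(u^\top x_n)$ has norm at most $K^3(1+\bar V)$. Taylor's formula and (10) give $F(w_{j+1})=F(w_j)-hP_jb_j+e_j$, where

$$|e_j|\le\frac{C_1}2\|w_{j+1}-w_j\|^2\le\frac{2C_1h^2|b_j|^2}{\mu_H^2g}\le\frac{h|b_j|}{4\bar L}.$$

By $L$-smoothness and $h\le\mu_H^2/(4L\bar L)$,

$$\mathcal L_{j+1}\le\mathcal L_j-\frac{3h|b_j|^2}{4\bar L}+\frac L2\Big(\frac{5h|b_j|}{4\mu_H}\Big)^2\le\mathcal L_j-\frac{h|b_j|^2}{2\bar L}.$$

With $|b_j|^2\ge2\mu\mathcal L_j$, this gives the stated rate. By concavity of the square root, it also gives $\beta_j-\beta_{j+1}\ge h|b_j|/(2\mu_H)$. Together with (15), this closes the induction. ∎

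### A.6 Safe hidden layers: proof of Proposition 5

For a unit vector $e$ with $\Delta(e)>0$, let $\phi_\infty(e)=\lim_{r\to\infty}\phi(re)$. With $de$ the uniform probability on the sphere, define

$$S_\delta=\int\phi_\infty(e)\phi_\infty(e)^\top\mathbf 1\{\Delta(e)>\delta\}\,de,\qquad\kappa_\delta=\lambda_{\min}(S_\delta).$$

The hyperplanes $x_n^\perp$ are distinct. For each $n$, there are therefore two open cones whose sign patterns differ only in the $n$-th entry. If $\xi^\top S_0\xi=0$, then $\xi^\top\phi_\infty$ vanishes on both cones, so $\xi_n(\gamma_+-\gamma_-)=0$. Hence $\kappa_0>0$, and we can fix $\delta>0$ with $\kappa_\delta>0$.

For all large $D$,

$$\sqrt N\sup_{s\ge D}|\gamma(\pm s)-\gamma_\pm|\le\tfrac12\sqrt{\kappa_\delta}.\tag{16}$$

Suppose that (16) holds and that $u_0$ is rotation-invariant. Given $|u_0|\ge(D+1)/\delta$, the direction $e$ of $u_0$ is uniform, and $\Delta(e)>\delta$ implies $\Delta(u_0)>D+1$. The triangle inequality in $L^2$ then gives

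$$g_D\ge\frac{\kappa_\delta}4\,\pi\Big(|u_0|\ge\frac{D+1}\delta\Big).\tag{17}$$

**Part 1.** Suppose that, for some $\Gamma$, condition (8) fails for every $D$. Then (17) and (C) show that the tail of $|u_0|$ decays exponentially. This contradicts the hypothesis.

**Part 2.** The set $\{\Delta>D+1\}$ is open. By Fatou's lemma along almost surely convergent subsequences, and compactness of the unit sphere of $\mathbb R^N$, the map $u_0\mapsto g_D$ is lower semicontinuous. So the sets

$$\mathcal U_j=\{u_0:\ g_D>j\sqrt{\eta_D}\text{ for some }D\},\qquad j\ge1,$$

are open.

To prove density, choose unit vectors $e_1,\dots,e_N$ with $\Delta(e_i)>\delta$ such that the $\phi_\infty(e_i)$ form a basis. Given $u_0$, take $N$ disjoint sets of measure $D^{-3}$, and replace $u_0$ by $(D+1)e_i/\delta$ on the $i$-th set. As $D\to\infty$, this modification tends to zero in $L^2$. The modified layer has $g_D\ge c'D^{-3}$ for some $c'>0$, so it lies in $\mathcal U_j$ for large $D$.

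By Baire's theorem, $\bigcap_j\mathcal U_j$ is a dense $G_\delta$. Its elements are safe by Proposition 4. Now fix $\mathcal L,H,\alpha$, and consider the set of $w_0$ that satisfy (8) for some $D$ with $\Gamma=1+\|v_0\|+\beta$. This set is open, because $\Gamma$ is continuous in $w_0$. It is dense, because it contains $L^2(\pi)\times\bigcap_j\mathcal U_j$.

**Part 3.** For erf, $\sqrt{\eta_D}$ is a constant multiple of $e^{-D^2/2}$. By (17),
$$g_D\ge\exp\Big(-(1+o(1))\frac{D^2}{2\tau^2\delta^2}\Big).$$
So $g_D/\sqrt{\eta_D}\to\infty$ whenever $\tau>\tau_*:=1/\delta$.

**Part 4.** Here $K=1$ and $\eta_D\le4e^{-2D}$. The matrix $S_0$ is the arcsine matrix of the statement, so $\kappa_0=\kappa\le1$. For a unit vector $x$, the set $\{e:|e^\top x|\le\delta\}$ has measure at most $\delta\sqrt d$. Hence $\kappa_\delta\ge\kappa-N^2\delta\sqrt d$, and the choice $\delta=\kappa/(2N^2\sqrt d)$ gives $\kappa_\delta\ge\kappa/2$. Set

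$$D=C'\log\frac{2Nd\,\Gamma}{\kappa\tau},\qquad\bar g=\frac{c_0\kappa}8\Big(\frac{\tau\delta}{D+1}\Big)^p.$$

For $C'=C'(c_0,p)$ large enough, (16) holds and $\bar g/2>16\sqrt N\,\Gamma e^{-D}$.

The matrix defining $g_D$ is an average of $M$ i.i.d. positive semidefinite matrices of norm at most $N$. By (17), their common mean has least eigenvalue at least $\bar g$. For such an average, the matrix Chernoff inequality [17, Theorem 1.1] gives

$$\mathbb P(g_D\le\bar g/2)\le Ne^{-M\bar g/(8N)}.$$

This is at most $\zeta$ at the stated width. On the complementary event, (8) holds. ∎

### A.7 A single input: proofs of Proposition 6 and Remark 2

Let $N=1$ and $s=u^\top x$. Each neuron solves $\dot v=\lambda\gamma(s)$ and $\dot s=\lambda|x|^2v\gamma'(s)$. Since $(W^2)'=2\gamma/\gamma'$, the quantity $|x|^2v^2-W(s)^2$ is conserved.

**Proposition 6.** The initial Gram matrix is $\mathbb E[\gamma(s_0)^2]>0$. The conserved quantity is zero, so $vs$ can vanish only at $(v,s)=(0,0)$. This point is an equilibrium, and no other trajectory reaches it at a time $t<T$. Since $v_0s_0\le0$, we get $v_t\gamma(s_t)\le0$ and $F(w_t)\le0$ for all $t<T$. Thus $\mathcal L_t\ge\mu y^2/2$, and (5) forces $T<\infty$. ∎

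**Remark 2.** For tanh and $v_0=0$, conservation gives $\sinh^2s=\sinh^2s_0+|x|^2v^2$. In particular, $s$ keeps its sign and $|s|\ge|s_0|$. Each neuron is given by the autonomous flow with $\lambda\equiv1$, evaluated at time $\Theta_t=\int_0^t\lambda(w_r)\,dr$. Hence

$$|\Theta_t|\,|\tanh s_0|\le|v_t|\le|\Theta_t|.$$

For a convergent solution, $\Theta_\infty$ exists by (6), and the upper bound gives $|y|\le|\Theta_\infty|$. The lower bound then gives $|\sinh s_\infty|\ge|x|\,|v_\infty|\ge|x|\,|y|\,|\tanh s_0|$. ∎
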